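\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\title{Truncated MinHash: an optimal locality sensitive hash for near-duplicate sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locality sensitive hash should make similar sets collide and unrelated sets separate. We determine the exact trade-off between these two goals for near-duplicate sets of a common size in a large universe. If disjoint sets collide with probability at most $p_0$, the best collision probability that can be guaranteed at Jaccard coefficient $J$ is
$$J+(1-J)\,p_0^{1/(1+J)}.$$
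This holds for every $p_0$, for every $J$ above an absolute constant $J_0<1$, and also for $J=1/3,\,3/5,\,7/9,\dots$. No assumption is made on the hash or on its output alphabet. The optimum is attained by a combination of SparseHash and MinHash, and the formula fails for every $0<J<1/3$. As a consequence, we obtain the limiting modularity of all Johnson graphs with sufficiently large relative overlap.
\end{abstract}

\section{Introduction}
Large collections of documents or genomic sequences are routinely searched for near-duplicates. Each item is described by a small subset of a very large vocabulary, and two items are compared through the Jaccard coefficient $J(S,T)=|S\cap T|/|S\cup T|$. Locality sensitive hashing (LSH) \cite{IM} avoids comparing all pairs by inspecting only the items that receive the same hash value. Its cost depends on how often near-duplicates collide, and on how often unrelated items do.

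The standard hash for this task is MinHash \cite{Broder}. Its one-bit version \cite{LK} has collision probability $(1+J)/2$. Valsesia, Fosson, Ravazzi, Bianchi and Magli \cite{SH} analyzed a different bit, SparseHash, which records whether a set meets a sparse random subset of the vocabulary. For sets of equal size, its balanced version has collision probability $2^{(J-1)/(1+J)}$. Both curves equal $1/2$ on disjoint sets, but the second is higher for $0<J<1$, so SparseHash needs fewer tables \cite[Proposition 1]{SH}.

This comparison raises the question of how high the curve can be for \emph{any} hash. We answer it for near-duplicates, at every collision rate $p_0$ for disjoint sets. The optimal hash returns zero when the SparseHash bit is zero, and the MinHash element otherwise. The main difficulty is the converse, which must cover all partitions of the $k$-sets into arbitrarily many buckets.

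The result has one gap. We prove optimality for $J\ge J_0$ and along an explicit sequence starting at $1/3$, and we disprove it below $1/3$. We do not compute $J_0$, and the exact optimum at the other values in $(1/3,J_0)$ remains open.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:hash} describes the hash. Section \ref{sec:results} states the results, Section \ref{sec:num} evaluates them, and Section \ref{sec:concl} lists open questions. Complete proofs are in the Appendix.

\section{Related work}\label{sec:related}
Lower bounds for similarity search mostly concern the exponent of the query time. O'Donnell, Wu and Zhou \cite{OWZ} obtained the optimal dependence on the approximation factor through noise stability. Christiani and Pagh \cite{CP} and Ahle and Knudsen \cite{AK} improved on the exponent of MinHash and proved lower bounds in hashing and filtering models. These works do not determine the attainable collision probabilities.

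The closest exact result is due to Bavarian et al.\ \cite{BGH}. They show that MinHash is optimal when the output must be an element of the input set. Such a hash has $p_0=0$. Here the outputs are arbitrary and $p_0$ takes any value.

The same extremal problem appears in the study of modularity. The Johnson graph $G(n,k,s)$ has the $k$-subsets of $\{1,\dots,n\}$ as vertices, adjacent when they share exactly $s$ elements. Ipatov \cite{Ipatov} found its modularity for $(k,s)=(2,1)$. In general, Koshelev gave lower bounds \cite{K21} and the asymptotic spectral upper bound $s/k$ \cite[Theorem 3.11]{K26}. For $(k,s)=(2,1)$ and only two buckets, the corresponding problem was solved by Ahlswede and Katona \cite{AKa}.

Our proof borrows the variation of vertex weights from Motzkin and Straus \cite{MS}, and uses Hoeffding's decomposition \cite{Hoe}. Lemma \ref{lem:fkn} is a many-label statement in the style of the theorem of Friedgut, Kalai and Naor \cite{FKN}.

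\section{Truncated MinHash}\label{sec:hash}
Give each element $x$ of the universe an independent uniform value $\xi_x\in[0,1]$. Fix $\gamma\in[0,1]$ and set
$$
h(S)=\begin{cases}\arg\min_{x\in S}\xi_x&\text{if }\min_{x\in S}\xi_x<\gamma,\\ 0&\text{otherwise.}\end{cases}
$$
The indicator of $h(S)\neq0$ is the SparseHash bit, and $\gamma=1$ gives MinHash. We claim no novelty for this construction.

Two sets collide if no value in their union is below $\gamma$. Otherwise they collide exactly when the smallest value belongs to their intersection. Hence
$$\P(h(S)=h(T))=J(S,T)+(1-J(S,T))(1-\gamma)^{|S\cup T|}.$$
For $k$-sets with Jaccard coefficient $J$ we have $|S\cup T|=2k/(1+J)$. Choosing $(1-\gamma)^{2k}=p_0$, the collision probability becomes
\begin{equation}\label{eq:F}
F_J(p_0):=J+(1-J)\,p_0^{1/(1+J)}.
\end{equation}
This equals $p_0$ at $J=0$ and is nondecreasing in $J$.

\section{Analytical results}\label{sec:results}
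Throughout, $1\le s<k$ are integers and
$$\ell=k-s,\qquad \delta=\frac{\ell}{k},\qquad J=\frac{s}{k+\ell}=\frac{1-\delta}{1+\delta}.$$

\subsection{The optimal trade-off}
\begin{definition}
A random map $h$ on the $k$-subsets of $\{1,\dots,n\}$, $n\ge2k$, is \emph{$(J,p_0,p_1)$-sensitive} if $\P(h(S)=h(T))\le p_0$ whenever $S\cap T=\emptyset$, and $\P(h(S)=h(T))\ge p_1$ whenever $J(S,T)=J$.
\end{definition}
The usual definition also constrains pairs with a larger coefficient. Our upper bound does not need that constraint, and truncated MinHash satisfies it.

\begin{theorem}\label{thm:main}
There is an absolute constant $J_0<1$ with the following property. Suppose that
\begin{itemize}
\item[(i)] $J\ge J_0$, or
\item[(ii)] $J=(2^j-1)/(2^j+1)$ for an integer $j\ge1$.
\end{itemize}
Then every $(J,p_0,p_1)$-sensitive hash satisfies
$$p_1\le F_J\!\left(p_0+\frac{2k^2}{n}\right)+\frac{2k^2}{n}.$$
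In particular, as $n/k^2\to\infty$ the optimal $p_1$ tends to $F_J(p_0)$, the value attained by truncated MinHash.
\end{theorem}

\noindent\textit{Outline of the proof.} A hash gives a symmetric colouring of $k$-tuples of independent elements. If the bound fails, we choose the distribution of the elements to maximize the violation. We then examine the element whose presence makes the colour most predictable.

If this element almost determines the colour, a second-order estimate contradicts the maximality. Otherwise, we reveal the arguments in blocks of size $\ell$ and follow the norm of the conditional colour distribution. A nearly extremal colouring must contain blocks that are more informative than the chosen element, and this is shown to be impossible.

Case (ii) follows by iterating a sharp inequality for edge-coloured graphs.

\subsection{Low similarity}
The first value in case (ii) is the smallest at which the theorem can hold.

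\begin{proposition}\label{prop:low}
If $J<1/3$, that is, $s<k/2$, and $0<p_0<1$, then there is $p_1>F_J(p_0)$ such that a $(J,p_0,p_1)$-sensitive hash exists for every $n$.
\end{proposition}
The improvement lets two elements with values near the threshold overrule one element of slightly higher priority.

\subsection{LSH tables and modularity}
The key of an LSH table is itself a hash, however it is assembled. Suppose that $J$ is as in Theorem \ref{thm:main}, and that disjoint sets collide with probability at most $p_0<1$ in each table. In a large universe, recall $P$ at coefficient $J$ then requires at least $\log(1-P)/\log(1-F_J(p_0))$ independent tables. Truncated MinHash attains this number, up to rounding.

The modularity $q^*$ of a regular graph is the maximum, over vertex partitions, of the fraction of edges inside parts minus the sum of the squared relative sizes of the parts.

\begin{corollary}
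If $J$ is as in Theorem \ref{thm:main}, then
$$\lim_{n\to\infty}q^*(G(n,k,s))=\frac{s}{2k-s}\left(1+\Big(\frac{k-s}{k}\Big)^{2k/s}\right).$$
If $s<k/2$, the lower limit is strictly larger than this expression.
\end{corollary}
\begin{proof}
Composing a partition with a random permutation of the universe gives a hash, and the score of the partition is $p_1-p_0+O(k^2/n)$. Conversely, a sensitive hash is a random partition with expected score at least $p_1-p_0-O(k^2/n)$. The maximum of $F_J(z)-z$ is $J(1+\delta^{2k/s})$, attained at $z=\delta^{2k/s}$. Apply Theorem \ref{thm:main} and Proposition \ref{prop:low}.
\end{proof}
We believe this expression to be the lower bound of \cite{K21}. Our contributions are the matching upper bound and the strict improvement for $s<k/2$.

\section{Numerical comparison}\label{sec:num}
Table \ref{tab} evaluates the three formulas at $p_0=1/2$, the setting of \cite{SH}. SparseHash closes about two thirds of the gap between one-bit MinHash and the optimum. The last row is attained with more than two output values.

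\begin{table}[h]
\centering
\caption{Collision probability when disjoint sets collide with probability $1/2$.}\label{tab}
\begin{tabular}{l|ccc}
 & $J=1/3$ & $J=3/5$ & $J=7/9$\\\hline
One-bit MinHash & 0.667 & 0.800 & 0.889\\
SparseHash & 0.707 & 0.841 & 0.917\\
Optimum over all hashes & 0.730 & 0.859 & 0.928
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
For sets of equal size, truncated MinHash gives the best possible separation between near-duplicates and disjoint sets. We conjecture that Theorem \ref{thm:main} holds with $J_0=1/3$, which would be sharp by Proposition \ref{prop:low}. We have not treated sets of different sizes, or hashes restricted to a given number of buckets.

\appendix
\section{Appendix}
\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\hat u=u/\|u\|$, and $\tau(u,v)=\frac12\|u-v\|_1$. A label $i$ is identified with the basis vector $e_i$.
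\item $(\Omega,\nu)$ is a finite probability space. An \emph{$m$-colouring} is a symmetric map $g$ from $\Omega^m$ to labels. Its arguments are independent with law $\nu$.
\item $b=\E g$, and $b(A)$ is the mean of $g$ when some arguments are fixed to the tuple $A$. For a colouring called $f$ we write $a$ and $a(A)$.
\item For an $m$-colouring, $\int\cdot\,dy$ means $m\,\E_{y\sim\nu}$.
\item $D(g)$ is the probability that the label changes when $\ell$ given arguments are resampled. A \emph{block} is a tuple of $\ell$ arguments.
\item $W_d$ is the squared $L^2$ norm of the degree-$d$ part of $g$ in Hoeffding's orthogonal decomposition, and $W=\sum_{d\ge2}W_d$.
\end{itemize}
Thus $\sum_dW_d=1$, $W_0=\|b\|^2$ and $W_1=\int\|b(y)-b\|^2dy$. If $A$ has $r$ entries, symmetry gives
\begin{equation}\label{eq:spec}
\E\|b(A)\|^2=\sum_dW_d\frac{\binom rd}{\binom md},\qquad \frac{\binom rd}{\binom md}\le\Big(\frac rm\Big)^d .
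\end{equation}
For $r=m-\ell$ the left side is $1-D(g)$. Therefore
\begin{equation}\label{eq:poinc}
D(g)\ge\frac{\ell}{m}\Big[1-\|b\|^2+\Big(1-\frac{\ell}{m}\Big)W\Big].
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\mathsf H(k,\ell)$ be the statement that every $k$-colouring $f$, on every $(\Omega,\nu)$, satisfies
\begin{equation}\label{eq:H}
D(f)\ge\frac{2\delta}{1+\delta}\big(1-\|a\|^{1+\delta}\big).
\end{equation}
Equivalently, $1-D(f)\le F_J(\|a\|^2)$.

This statement implies the bound in the theorem. Take $\nu$ uniform on $\{1,\dots,n\}$ and put $f(x_1,\dots,x_k)=h(\{x_1,\dots,x_k\})$, with an extra label for tuples with a repetition. A repetition among $2k$ samples has probability at most $2k^2/n$. Averaging over $h$ gives
$$\E[1-D(f)]\ge p_1-2k^2/n,\qquad \E\|a\|^2\le p_0+2k^2/n,$$
and $F_J$ is increasing and concave.

It remains to prove $\mathsf H(k,\ell)$ when $\delta=2^{-j}$, and when $\delta$ is below an absolute constant.

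\subsubsection*{Case (ii)}
\begin{lemma}\label{lem:graph}
Every $2$-colouring and every $1<p\le2$ satisfy
$$\E\|a(y)\|^p\le\frac{1+p\,\|a\|^{(p+1)/2}}{p+1}.$$
\end{lemma}
\begin{proof}
In this proof $\nu$ may have any total mass $\omega$. Put $a(y)=\sum_z\nu_zf(y,z)$ and $a=\sum_y\nu_ya(y)$. Rescale the given measure to a measure $\nu^0$ with $\|a\|=1$. Its mass $\omega_0$ is at least $1$.

Let $\Phi(r)=r^p$ for $r\ge1$, and $\Phi(r)=1+\frac p2(r^2-1)$ for $0\le r\le1$. This function is increasing, convex and $C^1$, with $\Phi(r)\ge r^p$ and $\Phi'(r)\le pr$. Define
$$G(\nu)=\sum_y\nu_y\Phi(\|a(y)\|)-\frac p3\|a\|^{3/2}-\int_0^{\omega}\Phi(r)\,dr .$$
Since $\frac p3+\int_0^{\omega_0}\Phi=(\omega_0^{p+1}+p)/(p+1)$, the lemma follows from $G(\nu^0)\le0$.

Let $\nu$ maximize $G$ over $0\le\nu\le\nu^0$. Then $\|a\|\le1$, and we may assume $\nu\ne0$. Choose $x$ in the support of $\nu$ with $\|a(x)\|$ largest, and put $b=a(x)$, $\beta=\|b\|$. We have
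$$0\le\frac{\partial G}{\partial\nu_x}=\Phi(\beta)+\sum_y\nu_y\frac{\Phi'(\|a(y)\|)}{\|a(y)\|}\,a_{f(x,y)}(y)-\frac{p\langle a,b\rangle}{\|a\|^{1/2}}-\Phi(\omega).$$
The terms with $f(x,y)=i$ sum to at most
$$\min\{\Phi'(\beta)b_i,\ pa_i\}\le(1-\hat b_i)\Phi'(\beta)b_i+\hat b_i\,pa_i .$$
So the whole sum is at most $\Phi'(\beta)(\omega-\beta)+p\langle a,b\rangle/\beta$. By convexity of $\Phi$,
$$0\le p\langle a,b\rangle\big(\beta^{-1}-\|a\|^{-1/2}\big).$$
As $\langle a,b\rangle\ge\nu_x\beta^2>0$, we get $\beta^2\le\|a\|\le1$. Consequently
$$G(\nu)\le\int_0^\beta\big(\Phi(\beta)-\Phi(r)\big)dr-\frac p3\beta^3=0.$$
\end{proof}

The statement $\mathsf H(\ell,\ell)$, with $\delta=1$, is the identity $D(f)=1-\|a\|^2$. Assume $\mathsf H(k,\ell)$, with $\delta=\ell/k$, and let $f$ be a $2k$-colouring. Condition on a tuple $U$ of $k$ arguments that are not resampled. Then view $f$ as a $2$-colouring on $\Omega^k$ and use Lemma \ref{lem:graph} with $p=1+\delta$:
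$$D(f)\ge\frac{2\delta}{1+\delta}\big(1-\E\|a(U)\|^{1+\delta}\big)\ge\frac{2\delta}{2+\delta}\big(1-\|a\|^{1+\delta/2}\big).$$
This is $\mathsf H(2k,\ell)$, and case (ii) follows by induction.

\subsubsection*{Case (i): an extremal counterexample}
Let $C$ be a random $s$-tuple. Let $X$ and $Y$ extend $C$ independently, by $\ell$ and $\ell-1$ entries respectively.

\begin{lemma}\label{lem:kkt}
If $\mathsf H(k,\ell)$ fails, there are a $k$-colouring $f$ and a $(k-1)$-colouring $g$, on a space where $\nu$ has full support, such that
\begin{gather}
D(f)<2\delta(1-\|a\|),\label{eq:k1}\\
\|a\|\le\beta,\qquad\|a(y)\|\le\beta\quad\text{for all }y,\label{eq:k2}\\
\sum_iR_i>\frac{s}{2\ell}D(g)+\lambda\langle a,b\rangle.\label{eq:k3}
\end{gather}
Here $\beta=\|b\|$, $\lambda=\|a\|^{\delta-1}$ and $R_i=\P(f(X)=g(Y)=i)$.
\end{lemma}
\begin{proof}
Fix a violating $f$. Write $Q=1-D(f)$ and $a$ as homogeneous polynomials in $\nu$, of degrees $k+\ell$ and $k$. Then
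$$G(\nu)=Q-J\Big(\sum_y\nu_y\Big)^{k+\ell}-(1-J)\|a\|^{1+\delta}$$
is homogeneous of degree $k+\ell$. Maximize it over probability vectors and discard the points of weight zero. The maximum is positive. This gives \eqref{eq:k1}, because $1-u^{1+\delta}\le(1+\delta)(1-u)$.

Choose $x$ with $\|a(x)\|$ largest and put $g=f(x,\cdot)$. Then $b=a(x)$, and \eqref{eq:k2} holds. At the maximum all partial derivatives are equal, so by Euler's identity they equal $(k+\ell)G>0$. In $Q$, the point $x$ can occupy one of $s$ common positions or one of $2\ell$ private positions. Hence
$$0<\frac{\partial G}{\partial\nu_x}=s(1-D(g))+2\ell\sum_iR_i-s-2\ell\lambda\langle a,b\rangle,$$
which is \eqref{eq:k3}.
\end{proof}

The bound \eqref{eq:k2} passes from single elements to blocks.

\begin{lemma}\label{lem:block}
Assume \eqref{eq:k2}. For fixed $\epsilon>0$ and $\delta\to0$, a random block $A$ satisfies $\P(\|a(A)\|>\beta+\epsilon)=o(\delta)$.
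\end{lemma}
\begin{proof}
Put $\zeta(y)=a(y)-a$. By \eqref{eq:spec},
$$a(A)=a+\sum_{y\in A}\zeta(y)+\Xi,\qquad\ell\,\E\|\zeta\|^2\le\delta,\qquad\E\|\Xi\|^2\le\delta^2 .$$
Call $y$ large if $\|\zeta(y)\|>\delta^{1/6}$. The expected number of large entries is at most $\delta^{2/3}$, so two or more occur with probability at most $\delta^{4/3}$.

The sum of $\zeta$ over the other entries has mean of norm at most $\delta^{5/6}$, and centred fourth moment at most $3\delta^2+4\delta^{4/3}$. Thus, outside an event of probability $O_\epsilon(\delta^{4/3})$, the vector $a(A)$ is within $\epsilon$ of $a$ or of some $a(y)$.
\end{proof}

\subsubsection*{Nearly constant colourings}
Let $g$ be any $m$-colouring, with arguments $Y_1,\dots,Y_m$, and let $b_i>0$. Put $\zeta_i(y)=b_i(y)-b_i$ and $v_i=\int\zeta_i^2dy$. Let $w_i$ be the weight of the coordinate $g_i$ in degrees at least $2$, so that $b_i=b_i^2+v_i+w_i$.

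For $Z=\sum_j\zeta_i(Y_j)$ we have $\E[g_iZ]=v_i$. The off-diagonal part of $Z^2$ has pure degree $2$ and second moment at most $2v_i^2$. Two uses of Cauchy--Schwarz give
\begin{equation}\label{eq:moment}
\frac{v_i^2}{b_i}\le\E[g_iZ^2]\le\int\zeta_i(y)^2\,b_i(y)\,dy+v_i\sqrt{2w_i}.
\end{equation}

\begin{lemma}\label{lem:fkn}
Consider a sequence of colourings with $b_0=1-\eta$ and $0<\eta\to0$. For $i\ne0$ put
$$B_i=\{y:b_i(y)>1/2\},\qquad\mu_i=\int_{B_i}dy,\qquad T_i=\int_{B_i}b_i(y)\,dy .$$
Let $B=\bigcup_{i\neq0}B_i$, and let $q(y)=1-b_i(y)$ on $B_i$. Then:
\begin{itemize}
\item[(a)] eventually $\mu_i\le16b_i$, and $\sum_{i\ne0}(|\mu_i-b_i|+|T_i-b_i|)=O(W+\eta^2)$;
\item[(b)] if $\theta\ge(1-o(1))\eta$, then $W+2\int_B(\theta-q(y))_+\,dy\ge(2-o(1))\eta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $\epsilon_i=b_i^2+w_i=b_i-v_i$. By \eqref{eq:moment},
$$\int\zeta_i^2\,(1-b_i(y))\,dy\le\epsilon_i+b_i\sqrt{2w_i}\le2\epsilon_i .$$
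Outside $B_i$ we have $1-b_i(y)\ge1/2$, so $\int_{B_i}\zeta_i^2=b_i+O(\epsilon_i)$. On $B_i$ we have $\zeta_i\ge1/4$, so $\mu_i\le16b_i$ and $\mu_i-T_i=\int_{B_i}q=O(\epsilon_i)$. Also $0\le1-\zeta_i^2\le2(q+b_i)$ on $B_i$. Hence $\mu_i=b_i+O(\epsilon_i)$. Summing over $i$ proves (a).

(b) We may assume $W\le2\eta^2$. By (a), $\int_Bq=O(\eta^2)$, and the set $B'=\{y\in B:q(y)\le\sqrt\eta\}$ satisfies $\int_{B'}dy=(1+o(1))\eta$. Put $\chi(y)=e_i-e_0$ on $B'\cap B_i$, and $\chi=0$ outside $B'$. Define
$$\Lambda=e_0+\sum_j\chi(Y_j),\qquad L=b+\sum_j(b(Y_j)-b),\qquad r(y)=b(y)-b-\chi(y).$$
Then $\E\|g-L\|^2=W$ and $L-\Lambda=b-e_0+\sum_jr(Y_j)$.

On $B'$ we have $\|r\|=O(q+\eta)$. This gives $\int_{B'}\|r\|^2=o(\eta^2)$, and shows that $B'$ contributes $(2-o(1))\eta$ to $W_1$. Since $W_1\le2\eta$, it follows that $\int\|r\|^2=o(\eta)$. Moreover $\|\int r\|=\|\int\chi\|=O(\eta)$.

Let $\mathcal E$ be the event that some $Y_j$ lies in $B'$. The preceding estimates give
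$$\E[\|L-\Lambda\|^2\one_{\mathcal E}]\le\int_{B'}\E[\|L-\Lambda\|^2\mid Y_1=y]\,dy=o(\eta^2).$$
Thus $\E[\|g-\Lambda\|^2\one_{\mathcal E}]\le W+o(\eta^2)$.

The vector $g-\Lambda$ has integer coordinates with sum zero. Therefore
$$\|g-\Lambda\|^2\ge2\sum_i(\Lambda_i-g_i)_+\ge2\,\#\{j:\ Y_j\in B'\cap B_i\text{ for some }i\ne g\}.$$
The count on the right vanishes outside $\mathcal E$ and has mean $\int_{B'}q$. So $2\int_{B'}q\le W+o(\eta^2)$. Since $\int_B(\theta-q)_+\ge\int_{B'}(\theta-q)$, part (b) follows.
\end{proof}

\subsubsection*{Nearly extremal colourings}
For nonzero nonnegative vectors with equal sums, put $\phi(u,v)=\|v\|-\langle\hat u,v\rangle$.

\begin{lemma}\label{lem:tv}
We have $\phi(u,v)\le\|v-u\|^2/(2\|u\|)$ and $\phi(u,v)\le\tau(u,v)$.

Suppose that $u\ne v$ run through probability vectors, with $\|u\|$ bounded away from zero and $\phi/\tau\to1$. Then $\langle\hat u,\hat v\rangle\to0$, and there are labels $c$ with $u_c\to0$ and $v_c/\tau\to1$.
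\end{lemma}
\begin{proof}
The first bound is $2\|u\|\|v\|\le\|u\|^2+\|v\|^2$. For the second, put
$$d=\hat u-\hat v,\quad\Gamma=\|d_+\|,\quad\Delta=\|d_-\|,\quad P=(v-u)_+,\quad P'=(u-v)_+ .$$
Then $\Gamma,\Delta\le1$, $\|P\|\le\tau$ and $\|P'\|\le\min\{\tau,\|u\|\}$. Also $\langle u,d\rangle=\frac12\|u\|(\Gamma^2+\Delta^2)$. Hence
\begin{align*}
\phi=-\langle u+P-P',d\rangle
&\le\Delta\|P\|+\Gamma(1-\Delta)\|P'\|-\tfrac12\|u\|(\Gamma-\Delta)^2\\
&\le\tau-\tau(1-\Gamma)(1-\Delta)-\tfrac12\|u\|(\Gamma-\Delta)^2 .
\end{align*}

If $\phi/\tau\to1$, these bounds force $\Gamma,\Delta\to1$ and $\|P\|/\tau\to1$. The first fact gives $\langle\hat u,\hat v\rangle\to0$, and so $\|v\|/\tau\to1$. Since $\|P\|_1=\tau$, the second gives a label $c$ with $P_c/\tau\to1$. Then $v_c/\tau\to1$ and $\hat v_c\to1$. Finally $\hat u_c\hat v_c\le\langle\hat u,\hat v\rangle$ gives $u_c\to0$.
\end{proof}

For an $m$-colouring $g$, put $N=\lfloor m/\ell\rfloor$ and $I(g)=ND(g)/2$. Let $M_j$ be the mean of $g$ given its first $j$ blocks $A_1,\dots,A_j$.

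\begin{lemma}\label{lem:mart}
(a) There are numbers $\epsilon_N\to0$, depending only on $N$, such that for $0\le j\le N$
$$1-\E\|M_j\|\le(1-j/N)\,I(g)+\epsilon_N(1+I(g)).$$
(b) Consider a sequence with $N\to\infty$, $\|b\|\to\beta_*\in(0,1)$ and $I(g)\le1-\beta_*+o(1)$. There are a set $\mathcal B$ of blocks and labels $c=c(A)$ such that
\begin{equation}\label{eq:B}
\mu:=N\P(\mathcal B)\le\ln(1/\beta_*)+o(1),\qquad N\E[b_c(A)\one_{\mathcal B}]\ge1-\beta_*-o(1).
\end{equation}
Moreover, $b_{c}\to0$ and $\langle b,b(A)\rangle\to0$ uniformly on $\mathcal B$.
\end{lemma}
\begin{proof}
\emph{One step.} We may assume that $N$ is large. Put $\kappa=N^{-1/10}$. Let $V$ be a random nonnegative vector with constant sum and mean $u$, where $\|u\|\ge\kappa$. Let $d=\E\tau(V,V')$, with $V'$ an independent copy. By Lemma \ref{lem:tv} and convexity,
\begin{equation}\label{eq:crude}
\E\|V\|-\|u\|=\E\phi(u,V)\le d .
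\end{equation}

Suppose in addition that $\E\|V-u\|^2\le N^{-1/2}$. Then the event $\mathcal G=\{\|V-u\|>\kappa^2\}$ has probability at most $\kappa$. The vector $z=\E[V\mid\mathcal G^c]$ satisfies $\|z-u\|\le\kappa^2$ and $\|z\|\ge\kappa/2$. By convexity of $\tau$,
$$d\ge(1-\kappa)\big(2\E[\tau(z,V)\one_{\mathcal G}]+\E[\tau(z,V)\one_{\mathcal G^c}]\big).$$
On $\mathcal G^c$ we have $\phi(z,V)\le\|V-z\|^2/\kappa\le4\kappa\,\tau(z,V)$. Since $\langle\hat z,u\rangle\le\|u\|$, we obtain
\begin{equation}\label{eq:step}
\E\|V\|-\|u\|-8\kappa d\le\E[\phi(z,V)\one_{\mathcal G}]\le\E[\tau(z,V)\one_{\mathcal G}]\le\frac{d}{2(1-\kappa)} .
\end{equation}

\emph{Part (a).} Append a coordinate equal to $\kappa$ to every $M_j$. This changes norms by at most $\kappa$. Condition on the first $j$ blocks and take $V=M_{j+1}$. Its conditional variance is at most $1/(N-j)$ by \eqref{eq:spec}, and $\E d\le D(g)$ by convexity.

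Use \eqref{eq:step} when $N-j\ge\sqrt N$, and \eqref{eq:crude} in the remaining steps. Summing from step $j$ onwards gives
$$\E\|M_N\|-\E\|M_j\|\le\kappa+(N-j)\big(\tfrac12+O(\kappa)\big)D(g)+\sqrt N\,D(g).$$
Fewer than $\ell$ arguments remain hidden at step $N$, so $\E\|M_N\|\ge\E\|M_N\|^2\ge1-D(g)$. This proves (a).

\emph{Part (b): the first step is nearly extremal.} Write $\beta=\|b\|$. All vectors $w,w'$ satisfy
\begin{equation}\label{eq:second}
\|b+w+w'\|-\|b+w\|-\|b+w'\|+\beta\le8\|w\|\|w'\|/\beta .
\end{equation}
Indeed, if $\|w\|+\|w'\|\le\beta/2$, the Hessian of the norm is at most $2/\beta$ on the relevant parallelogram. Otherwise, bound the left side by $2\min\{\|w\|,\|w'\|\}$.

Put $H(A)=b(A)-b$, so that $\E\|H\|\le2D(g)=O(1/N)$. Fix $t\in(0,1)$ and let $j=\lfloor tN\rfloor$. Write $M_j=b+Z+\Xi$, with $Z=\sum_{i\le j}H(A_i)$. The remainder $\Xi$ has only components of degree at least $2$. By \eqref{eq:spec}, $\E\|Z\|^2\le t$ and $\E\|\Xi\|^2\le t^2$. In particular $\E\|b+\Xi\|\le\sqrt{\beta^2+t^2}$.

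Apply \eqref{eq:second} to $Z$ and $\Xi$, and then to the independent summands of $Z$ one at a time. This gives
$$\E\|M_j\|\le\beta+j\big(\E\|b(A)\|-\beta\big)+O(t^{3/2}),$$
with a constant depending only on $\beta_*$. By (a), $\E\|M_j\|\ge\beta_*+t(1-\beta_*)-o(1)$. Letting first $N\to\infty$ and then $t\to0$, we find
$$N\big(\E\|b(A)\|-\beta\big)\ge1-\beta_*-o(1).$$

\emph{Part (b): the set $\mathcal B$.} Apply \eqref{eq:step} to $V=b(A)$, with no extra coordinate. Both $N\E[\phi\one_{\mathcal G}]$ and $N\E[\tau\one_{\mathcal G}]$ must tend to $1-\beta_*$. So, if $\epsilon\to0$ slowly enough, the set
$$\mathcal B=\mathcal G\cap\{\tau>0,\ \phi\ge(1-\epsilon)\tau\}$$
satisfies $N\E[\tau\one_{\mathcal B}]\to1-\beta_*$. As $\|z-b\|\to0$, Lemma \ref{lem:tv} gives all the claims except the bound on $\mu$. It also gives, uniformly on $\mathcal B$,
\begin{equation}\label{eq:jump}
\|H(A)\|^2\ge b_c(A)^2+\beta_*^2-o(1).
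\end{equation}

Since $N\E\|H\|^2\le1$, we have $\mu=O(1)$. The variable $\langle\hat b,g\rangle$ lies in $[0,1]$ and has mean $\beta$. Splitting according to whether some block lies in $\mathcal B$, we get
$$\beta\le(1-\P(\mathcal B))^N+N\E[\langle\hat b,b(A)\rangle\one_{\mathcal B}]\le e^{-\mu}+o(1).$$
This is the bound on $\mu$.
\end{proof}

\subsubsection*{Conclusion of the proof of Theorem \ref{thm:main}}
Suppose that $\mathsf H(k,\ell)$ fails along a sequence with $\delta\to0$. Take $f$ and $g$ from Lemma \ref{lem:kkt}, and pass to a subsequence with $\beta\to\beta_*\in[0,1]$. We rule out each value of $\beta_*$.

\paragraph{The case $0<\beta_*<1$.}
By \eqref{eq:k2}, $\lambda\langle a,b\rangle\ge\langle a,\hat b\rangle-o(1)$. Also $R_i\le\min\{a_i,b_i\}$. So \eqref{eq:k3} gives
$$\frac s{2\ell}D(g)\le\sum_i(1-\hat b_i)R_i+o(1)=1-\beta-\sum_i(1-\hat b_i)(b_i-R_i)+o(1).$$
The left side is $(1+o(1))I(g)$, and $I(g)\ge1-\beta_*-o(1)$ by Lemma \ref{lem:mart}(a). Hence $I(g)\to1-\beta_*$ and the last sum tends to zero. In particular, the event
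$$\mathcal F=\{f(X)\ne g(Y),\ \hat b_{g(Y)}\le1/2\}$$
has probability $o(1)$.

Take $\mathcal B$ from Lemma \ref{lem:mart}(b). The common tuple $C$ contains $N'=\lfloor s/\ell\rfloor\sim N$ disjoint blocks. Let $K$ count those that lie in $\mathcal B$. Since $\E K^2=O(1)$, we have $\E[K\one_{\mathcal F}]\to0$.

On the other hand, condition on one block at a time. For every fixed $\epsilon>0$, Lemma \ref{lem:block} and \eqref{eq:B} give
$$\E[K\one_{\mathcal F}]\ge N'\E[(b_c(A)-a_c(A))\one_{\mathcal B}]\ge1-\beta_*-(\beta_*+\epsilon)\ln(1/\beta_*)-o(1).$$
As $1-\beta_*>\beta_*\ln(1/\beta_*)$, this is a contradiction for small $\epsilon$.

\paragraph{The case $\beta_*=0$.}
Here $N$ and $M_j$ refer to $f$. Applying \eqref{eq:moment} to $f$ and using \eqref{eq:k2} gives $v_i\le a_i(\beta+\sqrt{2\beta})$. Thus $W_0+W_1\to0$ for $f$, and by \eqref{eq:spec},
$$\E\|M_{\lfloor tN\rfloor}\|^2\le t^2+o(1).$$
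By \eqref{eq:k1}, $I(f)\le1$, so Lemma \ref{lem:mart}(a) gives $\E\|M_{\lfloor tN\rfloor}\|\ge t-o(1)$. Therefore $\|M_{\lfloor tN\rfloor}\|\to t$ in $L^2$ for each fixed $t$.

Let $f'$ be the colouring obtained by fixing the first $\lfloor N/2\rfloor$ blocks at random. It has $N'=\lceil N/2\rceil$ blocks, and its mean $a'$ satisfies $\|a'\|\to1/2$ in probability. We have $\E I(f')\le1/2+o(1)$. By Lemma \ref{lem:mart}(a), the variable
$$I(f')+\epsilon_{N'}(1+I(f'))-1+\|a'\|$$
is nonnegative, and its mean is $o(1)$. So $I(f')\to1/2$ in probability.

We can therefore choose the fixed blocks so that $\|a'\|\to1/2$, $I(f')\to1/2$, and the conditional mean of $\|M_{\lfloor0.55N\rfloor}\|^2$ tends to $0.55^2$. Put $H(A)=a'(A)-a'$. The $(0.1+o(1))N'$ additional blocks contribute orthogonal copies of $H$, so
$$N'\E\|H\|^2\le10\,(0.55^2-0.5^2)+o(1)=0.525+o(1).$$
But Lemma \ref{lem:mart}(b) applies to $f'$. By \eqref{eq:B}, \eqref{eq:jump} and Cauchy--Schwarz,
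$$N'\E\|H\|^2\ge\frac1{4\mu}+\frac\mu4-o(1)\ge\frac14\Big(\frac1{\ln2}+\ln2\Big)-o(1).$$
The last constant exceeds $0.533$, a contradiction.

\paragraph{The case $\beta_*=1$.}
Name the labels so that $b_0=1-\eta$ with $\eta\to0$. Note that $\lambda\ge1$. If $\eta=0$, then \eqref{eq:k3} reads $a_0>\lambda a_0$, which is impossible. So $\eta>0$, and $\theta:=1-\beta=(1+o(1))\eta$. After passing to a subsequence, one of the following two alternatives holds throughout.

\emph{Suppose that $\lambda b_0<1$.} Then $1-\|a\|\le\eta/(1-\delta)$. So $f$ has a label of probability $1-\eta'$ with $\eta'\to0$, and $\eta'>0$ by \eqref{eq:k1}. We have $1-\|a\|=(1+o(1))\eta'$, and hence $\theta\ge(1-o(1))\eta'$.

Apply Lemma \ref{lem:fkn}(b) to $f$. By \eqref{eq:k2}, $q(y)\ge\theta$ on $B$, so $W\ge(2-o(1))\eta'^2$. Now \eqref{eq:poinc} gives, eventually,
$$D(f)/\delta\ge2(1-\|a\|)-(1-\|a\|)^2+(1-\delta)W>2(1-\|a\|).$$
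This contradicts \eqref{eq:k1}.

\emph{Suppose that $\lambda b_0\ge1$.} Then $R_0\le a_0\le\lambda a_0b_0$, and \eqref{eq:k3} implies
\begin{equation}\label{eq:last}
\sum_{i\ne0}(R_i-a_ib_i)>\frac s{2\ell}D(g).
\end{equation}
Use the notation of Lemma \ref{lem:fkn} for $g$. Put $\sigma=s/(k-1)\in[1-\delta,1]$ and
$$U_i=\int_{B_i}(b_i(y)-\beta)_+\,dy,\qquad U=\sum_{i\ne0}U_i=\int_B(\theta-q)_+\,dy=O(\eta^2).$$
For $i\neq0$, the event $f(X)=g(Y)=i$ is covered by three cases.
\begin{itemize}
\item $C$ has an entry in $B_i$. Since $a_i(y)\le\beta$, this contributes at most $\sigma(T_i-U_i)$.
\item A private entry of $Y$ lies in $B_i$. These entries are independent of $X$, so this contributes at most $(1-\sigma)\mu_ia_i\le16\delta a_ib_i$.
\item The number $K$ of entries of $Y$ in $B_i$ is zero. Since $\one_{K=0}\le1-K+\binom K2$, this contributes at most $b_i-T_i+\mu_i^2/2$.
\end{itemize}
Therefore
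$$R_i\le\sigma(b_i-U_i)+\delta|b_i-T_i|+\tfrac12\mu_i^2+16\delta a_ib_i .$$
Average this bound with $R_i\le a_i$, giving the latter the weight $t_i=(1-16\delta)b_i$. We obtain
$$R_i-a_ib_i\le(1-t_i)\big[\sigma(b_i-U_i)+\delta|b_i-T_i|+\tfrac12\mu_i^2\big].$$
Since $\mu_i^2=b_i^2+O(\eta|\mu_i-b_i|)$, Lemma \ref{lem:fkn}(a) yields
$$\sum_{i\ne0}(R_i-a_ib_i)\le\sigma\eta-U-\frac12\sum_{i\ne0}b_i^2+o(W+\eta^2).$$
By \eqref{eq:poinc},
$$\frac s{2\ell}D(g)\ge\sigma\eta-\frac{\eta^2}2-\frac12\sum_{i\ne0}b_i^2+\frac W2-o(W+\eta^2).$$
Inserting both estimates in \eqref{eq:last} gives $W+2U\le(1+o(1))\eta^2$. This contradicts Lemma \ref{lem:fkn}(b).

\medskip
No value of $\beta_*$ is possible. Hence $\mathsf H(k,\ell)$ holds for all $\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant. This proves case (i) with $J_0=(1-\delta_0)/(1+\delta_0)$.\qed

\subsection{Proof of Proposition \ref{prop:low}}
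Give the elements independent uniform values in $[0,1]$. It is convenient to use maxima in place of minima. Fix $0<\theta<t<1$, and let $B=(\theta,\theta+\mu]$ with $\mu\to0$. Define three hashes.
\begin{itemize}
\item $h_0$ returns the element of largest value if that value exceeds $\theta$, and returns $0$ otherwise. This is truncated MinHash.
\item $h_1$ returns a new label $*$ if the largest value lies in $B$, and equals $h_0$ otherwise.
\item $h_2$ returns $*$ if at least two values lie in $B$ and none exceeds $t$, and equals $h_1$ otherwise.
\end{itemize}
Under $h_2$, disjoint sets collide with probability
$$z=\theta^{2k}+k^2\theta^{2k-2}\mu^2+O(\mu^3).$$
Put $r=k+\ell-2$. Since $F_J'(\theta^{2k})=\delta\theta^{-s}$,
\begin{equation}\label{eq:budget}
F_J(z)=F_J(\theta^{2k})+k\ell\theta^r\mu^2+O(\mu^3).
\end{equation}

Now let $|S\cap T|=s$. The three collision events coincide unless at least two of the $k+\ell$ values lie in $B$. Up to an error $O(\mu^3)$, we may assume that exactly two do.

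Passing from $h_0$ to $h_1$ creates a collision when the other $r$ values are at most $\theta$ and the two maxima are different points of $B$. Either each set has a private value in $B$, or there is one common value and one larger private value. The gain is $(\ell^2+s\ell)\theta^r\mu^2=k\ell\theta^r\mu^2$, which matches \eqref{eq:budget}.

Passing from $h_1$ to $h_2$ matters only when the largest of the other $r$ values lies in $(\theta,t]$. This event has probability $\omega+O(\mu)$, where $\omega=t^r-\theta^r$. On it, $h_1$ collides exactly when that largest value is common. The changes in collision probability, in units of $\mu^2$, are as follows.
\begin{center}
\begin{tabular}{l|c|c}
Two values in $B$ & Choices & Change per choice\\\hline
both common & $\binom s2$ & $2\ell\omega/r$\\
one common, one private & $2s\ell$ & $\theta^{k-1}(t^{\ell-1}-\theta^{\ell-1})-(s-1)\omega/r$\\
private to the same set & $\ell(\ell-1)$ & $-s\omega/r$\\
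private to different sets & $\ell^2$ & $0$
\end{tabular}
\end{center}
In the second row, the set with only one value in $B$ receives $*$ exactly when its other $k-1$ values are at most $\theta$. Adding the rows gives
$$\P(h_2(S)=h_2(T))=F_J(z)+\psi(t)\mu^2+O(\mu^3),$$
where
$$\psi(t)=2s\ell\,\theta^{k-1}(t^{\ell-1}-\theta^{\ell-1})-\frac{s\ell(k-2)}{r}(t^r-\theta^r).$$
We have $\psi(\theta)=0$ and $\psi'(\theta)=s\ell(\ell-s)\theta^{r-1}$, which is positive because $s<\ell$.

Let $\theta_0=p_0^{1/(2k)}$, and fix $t>\theta_0$ with $\psi(t)>0$ at $\theta=\theta_0$. For small $\mu$, continuity lets us choose $\theta=\theta(\mu)\to\theta_0$ with $z=p_0$. The error terms are uniform for $\theta$ near $\theta_0$ and do not depend on $n$. Hence $h_2$ has $p_1>F_J(p_0)$ once $\mu$ is small.\qed

\end{document}
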